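\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[text={16cm,22cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\zz}{\mathbb{Z}}

\title{Equality and Containment of Displayed Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sullivant proved that contracting the edge below a hidden vertex with one child does not change the displayed tree model of a phylogenetic network. We extend this to a classification of all equalities and containments between displayed tree models that hold for every equivariant substitution model. The networks may have any level and any vertex degrees. Every such equality follows from Sullivant's contraction and one further contraction at the root, and every such containment comes from a butterfly minor. The contraction at the root also settles Sullivant's problem on root $2$-blobs for equivariant models. The necessity of our conditions is proved using a group-based model whose number of states grows with the network, and we show that some growth is unavoidable.
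\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic network describes an evolutionary history in which a taxon can have several parents. In the displayed tree model, each vertex of the network picks one of its parents at random, and a character evolves along the resulting tree. Only the leaves are observed. Before inferring a network from such data, one would like to know which networks give the same family of leaf distributions, and when one family lies inside another.

Sullivant \cite[Theorem 5.1]{Sul} found a general source of equalities. If a hidden vertex has just one child, the edge to that child can be contracted without changing the family of distributions. We call this a \emph{stack contraction}, since it merges stacked reticulations. It is valid for all equivariant substitution models at once, and it eliminates the $2$-blobs that do not contain the root. For root $2$-blobs, equality was proved in \cite{Sul} only up to closure, and exact equality was posed as a problem.

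Results in the opposite direction mostly concern restricted classes of networks. Level-$1$ networks under group-based models are treated in \cite{GL,GIJ,BHIM}, triangles in \cite{Cur}, and a class of level-$2$ networks in \cite{Eng}. Networks of any level are distinguished from trees, up to $2$-blobs, under the Jukes--Cantor model in \cite{BHIM}. For binary level-$1$ networks whose cycles have length at least six, Casanellas, Fern\'andez-S\'anchez, Gross, Hollering and Sullivant \cite[Theorem 1.3]{CFGHS} characterize equality and containment of the varieties of any equivariant model.

Here we turn Sullivant's sufficient condition into a necessary and sufficient one, for arbitrary networks. One more operation is needed. A \emph{root contraction} replaces an ancestral part of the network by a single edge, provided that the edges leaving this part end in at most two vertices. Applying the two contractions until neither applies gives a \emph{core} of the network. A \emph{rerooting} changes edge directions while keeping the reticulation edges. A \emph{minor} is obtained by deleting reticulation edges and contracting edges that are the only edge out of their tail or the only edge into their head. Precise definitions are in Section~\ref{sec:ops}. Write $\calm_G$ for the set of leaf distributions of a network $G$.

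\begin{thm}\label{thm:main}
Let $G$ and $H$ be networks on the same set of at least three leaves, with cores $G_0$ and $H_0$.
\begin{enumerate}
\item[(a)] The containment $\calm_G\subseteq\calm_H$ holds for every equivariant model if and only if some rerooting of $G_0$ is a minor of $H$.
\item[(b)] The equality $\calm_G=\calm_H$ holds for every equivariant model if and only if $H_0$ is a rerooting of $G_0$. Equivalently, $G$ and $H$ are connected by stack contractions, root contractions and their inverses. The same is true if all parameters are required to be positive.
\end{enumerate}
It is enough to test the group-based model on $\zz_2^N$ for one value of $N$, with $N\geq 3|E(G_0)|$ in \textup{(a)} and $N\geq 3\max(|E(G_0)|,|E(H_0)|)$ in \textup{(b)}.
\end{thm}

If one also asks for equality under every prescribed root distribution, then stack contractions alone account for all equalities (Corollary~\ref{cor:converse}).

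\begin{ex}
Take the network with root $\rho$, leaves $\alpha,\beta,\gamma$, and edges
\[
\rho\to u,\quad \rho\to s,\quad \rho\to t,\quad u\to s,\quad u\to t,\quad
s\to h,\quad t\to h,\quad s\to\alpha,\quad h\to\beta,\quad t\to\gamma .
\]
It has no $2$-blob, and the only available stack contraction is that of $h\to\beta$. A root contraction replaces $\rho$ and $u$ by the edge $s\to t$. So under every equivariant model, this network with three reticulations has the same distributions as a triangle with its reticulation above $\beta$.

Now compare the three triangles that have their reticulation above $\alpha$, $\beta$ and $\gamma$. Their cores have five edges each and are not rerootings of one another. So for the group $\zz_2^{15}$, none of the three models contains another.
\end{ex}

The closest analogue of part (b) that we know is due to Pardi and Scornavacca \cite{PS}. They suppress vertices with one child to get a canonical form for networks with edge lengths. Under a condition on the path lengths, they show that this form is determined by the displayed trees and their edge lengths. We borrow the idea of weighting the edges so that different paths can be told apart. In our setting, however, only a mixture of leaf distributions is observed, the root is hidden, and mutations on a competing network may cancel.

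Theorem~\ref{thm:main} concerns relations that hold uniformly in the substitution model, as Sullivant's theorem does. It does not assert generic identifiability, and it does not subsume the results above for a fixed model. Indeed, every fixed equivariant model has additional equalities (Proposition~\ref{prop:fan}).

Section~\ref{sec:background} recalls the model. Section~\ref{sec:ops} introduces the operations on networks and determines their effect on distributions. Section~\ref{sec:witness} constructs, for each core, a single distribution that forces this core to appear as a minor. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and gives applications, and Section~\ref{sec:states} discusses the number of states.

\section{Background on the displayed tree model}\label{sec:background}

A \emph{network} is a finite simple directed acyclic graph with one source, the \emph{root}, and at least three labeled sinks, the \emph{leaves}. The vertices other than leaves are \emph{hidden}. A \emph{reticulation} is a vertex, possibly a leaf, with at least two parents. The edges entering it are \emph{reticulation edges}. Networks that are compared have the same leaves, and isomorphisms fix the leaves. Paths in a network are directed and may have length zero.

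Let $\Sigma$ be a finite set of states, and let $TM$ be a set of transition matrices on $\Sigma$. In the displayed tree model, the root draws its state from a distribution $\nu$. Every other vertex $z$ independently picks a parent $u$ with probability $\pi^z_u$. If $u$ is in state $i$, then $z$ takes state $j$ with probability $M^{uz}(j|i)$, where $M^{uz}\in TM$.

An \emph{equivariant model} is given by a group acting on $\Sigma$. Here $TM$ consists of all transition matrices with $M(gj|gi)=M(j|i)$ for every group element $g$, and $\nu$ ranges over the invariant distributions. We let $\calm_G$ be the set of resulting leaf distributions. We let $\calm^\circ_G$ be the subset obtained when all entries of $\nu$, the $\pi^z$ and the $M^{uz}$ are positive. The parameters form a polytope in which the positive points are dense. Hence $\calm_G$ is compact and is the closure of $\calm^\circ_G$.

\begin{defn}
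Let $b$ be a non-root vertex with exactly one child $c$. The \emph{stack contraction} at $b$ deletes $b$, joins each parent of $b$ to $c$, and merges parallel edges. A network is \emph{reduced} if no stack contraction applies.
\end{defn}

Following \cite{Sul}, call $TM$ \emph{splittable} if for all $M^1,\dots,M^m\in TM$ there is an invertible $K\in TM$ with $M^iK^{-1}\in TM$ for every $i$. We will use the following result.

\begin{thm}[{\cite[Theorem 5.1]{Sul}}]\label{thm:sul}
Suppose that $TM$ is splittable and closed under products and convex combinations. Then, for any root distribution, a stack contraction preserves the set of leaf distributions. This remains true if the probabilities $\pi^z_u$ are required to be positive.
\end{thm}

The hypotheses hold for the matrices of an equivariant model and for the positive matrices among them \cite[Section 3]{Sul}. So stack contractions preserve both $\calm_G$ and $\calm^\circ_G$.

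\section{Root contractions, minors and cores}\label{sec:ops}

In this section we prove the sufficiency half of Theorem~\ref{thm:main}. We also show that cores contain many disjoint paths, which is the property needed for the other half.

\subsection{Root contractions}

\begin{defn}
Let $W$ be a nonempty set of hidden vertices that is closed under taking parents. Let $s\notin W$ be a hidden vertex whose parents all lie in $W$. Suppose that the edges leaving $W$ end in $s$ and in at most one other vertex $t$. The \emph{root contraction} of $W$ deletes $W$ and makes $s$ the root. If $t$ exists, it also adds the edge $s\to t$, unless that edge is already present.
\end{defn}

The vertex $t$ may have further parents outside $W$, and it may be a descendant of $s$.

\begin{prop}\label{prop:root}
For every equivariant model, a root contraction preserves $\calm_G$ and $\calm^\circ_G$.
\end{prop}

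\begin{proof}
Suppose first that $t$ exists. Form $G_1$ from $G$ by adding a path $t''\to t'\to t$ with two new vertices, and redirecting all edges from $W$ to $t$ so that they end in $t''$. Form $G_2$ from $G_1$ by deleting $W\cup\{t''\}$ and adding $s\to t'$. Stack contractions turn $G_1$ into $G$, and they turn $G_2$ into the root contraction of $G$. By Theorem~\ref{thm:sul} it is enough to compare $G_1$ with $G_2$. The remaining vertices have the same parents in both, so it suffices to show that the two networks give the same joint distributions for the states of $s$ and $t'$.

In both networks this joint distribution is invariant, and it is positive when the parameters are. Every invariant joint distribution can be written as $\nu(i)M(j|i)$ with $\nu$ invariant and $M\in TM$; use uniform rows where $\nu(i)=0$. If the distribution is positive, so are $\nu$ and $M$. Thus $G_2$ produces all of these distributions.

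To produce $\nu(i)M(j|i)$ on $G_1$, use the root distribution $\nu$ and any positive reticulation probabilities. On every edge entering a vertex of $W\cup\{s,t''\}$, put the equivariant matrix
\[
K_\varepsilon(j|i)=(1-\varepsilon)\delta_{ij}+\varepsilon\nu(j).
\]
This matrix preserves $\nu$, so the state of $s$ has distribution $\nu$. If zeros are allowed, take $\varepsilon=0$ and put $M$ on $t''\to t'$.

In the positive case, let $L_\varepsilon$ be the matrix of conditional probabilities of the state of $t''$ given that of $s$. It is equivariant, its rows sum to one, and it tends to the identity as $\varepsilon\to0$. So for small $\varepsilon>0$, the matrix $L_\varepsilon^{-1}M$ is a positive equivariant transition matrix. Putting it on $t''\to t'$ gives the required distribution.

If $t$ does not exist, only the distribution at $s$ matters. It is invariant, and the matrices $K_\varepsilon$ realize any prescribed $\nu$.
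\end{proof}

This answers the question at the end of \cite[Section 5]{Sul} for equivariant models. A root $2$-blob is a maximal $2$-edge-connected subgraph that contains the root and is joined to the rest of the network by exactly two edges.

\begin{cor}
Let $G$ have a root $2$-blob on a set $B$ of hidden vertices, with outgoing edges $b_1\to c_1$ and $b_2\to c_2$. Let $G'$ be obtained by replacing the blob with $b_1\leftarrow a\to b_2$. Then $\calm_G=\calm_{G'}$ and $\calm^\circ_G=\calm^\circ_{G'}$ for every equivariant model.
\end{cor}

\begin{proof}
Since there are at least three leaves, we may assume that $c_1$ is hidden. Take $s=c_1$ and $t=c_2$. The root contractions of $B$ in $G$ and of $\{a,b_1,b_2\}$ in $G'$ give the same network.
\end{proof}

\begin{defn}
A network $H$ is a \emph{rerooting} of $G$ if there is an isomorphism of the underlying undirected graphs that maps the reticulation edges of $G$ onto those of $H$ and preserves their directions.
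\end{defn}

Invariance of the model under rerooting is well known \cite{GL,GIJ,CFGHS}. We need the following more precise statement.

\begin{lemma}\label{lem:reroot}
If $H$ is a rerooting of $G$, then $G$ and $H$ are connected by root contractions and their inverses. If the isomorphism maps root to root, then it preserves all directions.
\end{lemma}

\begin{proof}
Identify the undirected graphs, and let $F$ be the set of edges whose directions differ. No edge of $F$ is a reticulation edge in either network.

Suppose that the roots agree and $F\neq\emptyset$. Choose an edge $u\to v$ of $G$ in $F$ with $u$ as early as possible in a topological order of $G$. In $H$, the only parent of $u$ is $v$. So $u$ is not the root, and an edge entering $u$ in $G$ also lies in $F$. This contradicts the choice of $u$.

If the roots differ, the root $\rho$ of $G$ has a parent $c$ in $H$. Then $c$ is hidden, $\rho$ is its only parent in $G$, and $\rho$ has another child in $G$. Reversing $\rho\to c$ gives a network $G'$ with the same reticulation edges and a smaller set $F$. Now replace $\rho\to c$ by $\rho\leftarrow w\to c$, where $w$ is new. Both $G$ and $G'$ are root contractions of this network, with $W=\{w\}$. The claim follows by induction on $|F|$.
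\end{proof}

\subsection{Minors}

The next definition adapts the butterfly minors of \cite{JRST} to networks with labeled leaves.

\begin{defn}
A \emph{minor} of a network is a network obtained from it, up to isomorphism, by a possibly empty sequence of the following operations.
\begin{itemize}
\item A stack contraction.
\item A \emph{tree contraction}: delete a hidden vertex $b$ with exactly one parent $a$, join $a$ to each child of $b$, and merge parallel edges.
\item A \emph{deletion}: remove a reticulation edge, and then repeatedly remove hidden vertices that have no children.
\end{itemize}
\end{defn}

Each operation lowers the number of edges. A root contraction also gives a minor. To see this, use deletions to keep one incoming edge at each non-root vertex of $W\cup\{s\}$, and one edge from $W$ to $t$ if $t$ exists. Then merge what remains of $W\cup\{s\}$ into the root by tree contractions.

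\begin{prop}\label{prop:minor}
If $G$ is a minor of $H$, then $\calm_G\subseteq\calm_H$ for every equivariant model.
\end{prop}

\begin{proof}
Stack contractions are covered by Theorem~\ref{thm:sul}. For a deletion, give the removed reticulation edge probability zero. For a tree contraction, put the identity matrix on $a\to b$, so that $a$ and $b$ have the same state. When two edges are merged, give one of them probability zero.
\end{proof}

\subsection{Cores}

\begin{defn}
A \emph{core} is a network to which no stack contraction or root contraction applies. A \emph{core of $G$} is a core obtained from $G$ by these contractions.
\end{defn}

Every network has a core, because each contraction removes a vertex.

\begin{lemma}\label{lem:link}
Let $G$ be a reduced network with root $\rho$, and let $v,w$ be distinct non-root vertices.
\begin{enumerate}
\item There are vertex-disjoint paths from $v$ and $w$ to leaves.
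\item $G$ is a core if and only if no set of at most two non-root vertices meets every path from $\rho$ to a leaf.
\item If $G$ is a core, there are three vertex-disjoint paths from $\rho$, $v$ and $w$ to leaves.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a topological order with the leaves last, and place tokens on $v$ and $w$. As long as the earlier token is not on a leaf, move it to an unoccupied child. This is possible because $G$ is reduced. Every vacated vertex precedes both tokens, so the tokens trace disjoint paths.

(2) If a root contraction applies, then $\{s,t\}$ or $\{s\}$ meets every path from $\rho$ to a leaf.

Conversely, suppose that $\{s,t\}$ meets all these paths, where $s\neq t$ are non-root vertices. They are not both leaves, so we can name them so that $s$ is hidden and $t$ is not an ancestor of $s$. Let $W$ consist of the vertices that can be reached from $\rho$ while avoiding $s$ and $t$. Then $W$ contains no leaf, and the edges leaving $W$ end in $s$ or $t$. Every proper ancestor of $s$ lies in $W$. On the other hand, by (1), a non-root vertex of $W$ has a path to a leaf that avoids $t$, and this path must contain $s$. So $W$ is exactly the set of proper ancestors of $s$, and a root contraction applies.

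(3) Otherwise, by Menger's theorem, some set of at most two vertices meets every path from $\{\rho,v,w\}$ to a leaf. By (2) this set contains $\rho$. Then at most one vertex meets all paths from $\{v,w\}$ to the leaves, contrary to (1).
\end{proof}

\section{A distribution that determines a core}\label{sec:witness}

Throughout this section $G$ is a core and $N\geq 3|E(G)|$. We use the group-based model on $\Gamma=\zz_2^N$, in which $\Gamma$ acts on $\Sigma=\Gamma$ by translation. The root is uniform, and each edge adds an independent random \emph{increment} to the state. The increments may have any distributions on $\Gamma$.

Consider any network with parameters in this model. A \emph{choice} at a non-root vertex $z$ is an edge $u\to z$ together with an increment on that edge, both having positive probability. A \emph{history} consists of one choice at each non-root vertex. Its edges form a spanning tree. We say that $w$ \emph{descends from} $z$ in the history if $z$ lies on the path of this tree from the root to $w$.

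For a history, let $X_z$ be the sum of the increments from the root to $z$. The \emph{pattern} of the history is the array $(X_x+X_y)$ indexed by pairs of leaves. The pattern is a function of the observed states, since the root state cancels. Every history has positive probability. Therefore two networks that produce the same leaf distribution have the same set of patterns.

In a core, the states of any two vertices can be read from suitable patterns.

\begin{lemma}\label{lem:test}
Take a core with all $\pi^z_u$ positive, and two distinct non-root vertices $z,z'$. One can fix the choices at all other vertices, and find leaves $o,x,y$ and elements $c,c'\in\Gamma$, so that
\[
X_o+X_x=X_z+c,\qquad X_o+X_y=X_{z'}+c'
\]
for all choices at $z$ and $z'$. In these histories $x$ descends from $z$, $y$ descends from $z'$, and $o$ descends from neither. If $z'$ is not an ancestor of $z$ in the network, then $x$ does not descend from $z'$.
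\end{lemma}

\begin{proof}
By Lemma~\ref{lem:link}(3), there are disjoint paths from the root, $z$ and $z'$ to leaves $o$, $x$ and $y$. Fix the choices so that all edges of these paths are used. Then $X_o$, $X_x+X_z$ and $X_y+X_{z'}$ do not depend on the choices at $z$ and $z'$. The statements about descent follow from disjointness.
\end{proof}

We call this family of histories a \emph{test} for $(z,z')$.

Assign to each edge $e$ of $G$ three standard basis vectors of $\Gamma$, using different vectors for different edges. We call these the \emph{letters} of $e$. The \emph{head} of a letter is the head of its edge. We identify a sum of distinct letters with the corresponding set.

\begin{defn}
Let $P_G\in\calm_G$ be the distribution obtained when each vertex picks its parent uniformly and each edge adds one of its three letters uniformly.
\end{defn}

For these parameters, the patterns of $G$ have the following properties.
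\begin{enumerate}
\item[(P1)] The entry $X_x+X_y$ is the set of letters chosen on the undirected path between $x$ and $y$ in the spanning tree.
\item[(P2)] A pattern involves at most one letter with any given head.
\item[(P3)] For each edge $e$ there are leaves $o,x$ such that each letter of $e$ lies in $X_o+X_x$ for some history.
\item[(P4)] Let $v\neq w$ be non-root vertices, where $w$ is not an ancestor of $v$. Then some pattern involves a letter with head $w$, and has an entry that contains a letter with head $v$ but none with head $w$.
\end{enumerate}
The first two are immediate, and the last two follow from Lemma~\ref{lem:test}.

\begin{thm}\label{thm:witness}
Let $H$ be any network. If $P_G\in\calm_H$, then some rerooting of $G$ is a minor of $H$.
\end{thm}

We begin the proof with a reduction. Replace $H$ by a minor that has as few edges as possible subject to $P_G\in\calm_H$. By Theorem~\ref{thm:sul} and Proposition~\ref{prop:root}, $H$ is now a core. Fix parameters on $H$ that produce $P_G$. All $\pi^z_u$ are positive, since an edge of probability zero could be deleted. The patterns of $H$ are those of $G$, and they involve only letters. So we may discard all other coordinates of the increments. We also fix a topological order of $H$.

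The increments on $H$ need not be letters. Given $g_z\in\Gamma$ for each vertex $z$, with $g_z=0$ at the root, we can replace each increment $\gamma$ on an edge $u\to z$ by $\gamma+g_u+g_z$. This replaces $X_z$ by $X_z+g_z$. If $g_x$ is the same for all leaves $x$, then no pattern changes, and we call the replacement a \emph{shift}.

\begin{lemma}\label{lem:letters}
After a shift, every increment on $H$ is zero or a single letter. Moreover, there is an injective map $\psi$ from the non-root vertices of $G$ to those of $H$ such that letters with head $v$ occur only on edges entering $\psi(v)$.
\end{lemma}

\begin{proof}
Fix a non-root vertex $v$ of $G$. Until the last step we consider only the coordinates given by letters with head $v$. We project all increments and constants to these coordinates, and write $Y_z$ for the projection of $X_z$. Let $\Delta$ consist of zero and the letters with head $v$. By (P2), every history in a test for $(z,z')$ satisfies
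\begin{equation}\label{eq:test}
Y_z+c\in\Delta,\qquad\text{and}\qquad Y_z+c=\lambda\neq0\ \Longrightarrow\ Y_{z'}+c'\in\{0,\lambda\}.
\end{equation}
We also need the following property of $\Delta$:
\begin{equation}\label{eq:rigid}
T\subseteq\Delta,\quad |T|\geq3,\quad T+d\subseteq\Delta\quad\Longrightarrow\quad d=0.
\end{equation}
Indeed, $T$ contains two letters $\lambda\neq\lambda'$, and they are the only pair in $\Delta$ with sum $\lambda+\lambda'$. So $d\in\{0,\lambda+\lambda'\}$. Adding $\lambda+\lambda'$ to a third element of $T$ gives an element outside $\Delta$.

\emph{Step 1: the first vertex that varies.}
Let $z$ be the first vertex of $H$ for which $Y_z$ is not the same in all histories. It exists by (P3). Then $Y_z$ depends only on the choice at $z$. Let $S$ be its set of values, and let $J$ be the set of letters that occur in sums of two elements of $S$. For any test for a pair $(z,z')$, we have $S+c\subseteq\Delta$. Since $|S|\geq2$, it follows that $J=(S+c)\setminus\{0\}$, which is nonempty.

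We claim that every $Y_{z'}$ is constant modulo the span of $J$. If not, take the first $z'$ where this fails. It comes after $z$, and the class of $Y_{z'}$ depends only on the choice at $z'$. In a test for $(z,z')$, make a choice at $z$ with $Y_z+c=\lambda\in J$. By \eqref{eq:test}, we have $Y_{z'}+c'\in\{0,\lambda\}$ for every choice at $z'$. This is a contradiction, and the claim follows.

By the claim and (P3), the three letters of an edge entering $v$ are congruent modulo the span of $J$. So they all lie in $J$, and $|S|\geq|J|\geq3$. By \eqref{eq:rigid}, the constant $c$ is the same in all tests for pairs $(z,z')$. Put $\psi(v)=z$ and $g_z=c$.

\emph{Step 2: removing the other increments.}
We construct the remaining $g_w$ in topological order so that
\begin{equation}\label{eq:zero}
\gamma+g_u+g_w=0\quad\text{for every choice $(u\to w,\gamma)$ with $w\neq z$.}
\end{equation}
For $w$ before $z$, take $g_w$ to be the constant $Y_w$. Let $z'$ come after $z$, and suppose that \eqref{eq:zero} holds at all earlier vertices. For each earlier $u$, the value $Y_u+g_u$ is then $Y_z+g_z$ if $u$ descends from $z$, and zero otherwise.

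Take a test for $(z,z')$, a choice $(u\to z',\gamma)$, and a letter $\lambda\in J$. Make a choice at $z$ with $Y_z+g_z=\lambda$. Then $Y_u+g_u\in\{0,\lambda\}$. By \eqref{eq:test}, also $Y_u+\gamma+c'\in\{0,\lambda\}$. Adding gives
\[
\gamma+g_u+c'\in\{0,\lambda\}.
\]
This holds for at least two different letters $\lambda$, so the left side is zero. Thus $g_{z'}=c'$ satisfies \eqref{eq:zero}.

\emph{Step 3: the leaves.}
Take a test for some pair $(z,z')$, and vary only the choice at $z$. The set of leaves that descend from $z$ stays fixed, and both it and its complement are nonempty. For a leaf $x$ in this set and a leaf $o$ outside it,
\[
(Y_z+g_z)+g_x+g_o=Y_x+Y_o\in\Delta .
\]
Since $Y_z+g_z$ takes at least three values in $\Delta$, \eqref{eq:rigid} gives $g_x=g_o$. So $g$ is constant on the leaves and defines a shift. After this shift, the increments entering $z$ lie in $S+g_z\subseteq\Delta$, and all others vanish.

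\emph{Step 4: injectivity.}
Different vertices $v$ use disjoint coordinates, so we can perform all these shifts together. Suppose that $\psi(v)=\psi(w)$ with $v\neq w$. If a pattern involves a letter with head $v$ and a letter with head $w$, then both come from the increment chosen at this vertex. They therefore occur in exactly the same entries. This contradicts (P4), after exchanging $v$ and $w$ if necessary. So $\psi$ is injective, and each increment contains at most one letter.
\end{proof}

From now on we use the shifted increments. We next locate each vertex of $H$ in $G$.

\begin{lemma}\label{lem:position}
There is a map $p:V(H)\to V(G)$ that fixes the leaves, sends hidden vertices to hidden vertices, and has the following property for each edge $z\to z'$ of $H$. If $p(z)=p(z')$, then all increments on this edge are zero. Otherwise $p(z)$ and $p(z')$ are adjacent in $G$, and all increments are letters of the edge between them.
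\end{lemma}

\begin{proof}
Let $\partial$ be the linear map from the span of the letters to $\zz_2^{V(G)}$ that sends each letter of $u\to v$ to $u+v$. By (P1),
\begin{equation}\label{eq:boundary}
\partial(X_x+X_y)=x+y
\end{equation}
for all leaves $x,y$ and all histories of $H$.

For each vertex $z$, the value $\partial X_z$ is the same in all histories. Otherwise, at the first exception $z$, it would be a nonconstant function of the choice at $z$. A test would then give a nonconstant $\partial(X_o+X_x)$, contrary to \eqref{eq:boundary}. Hence $r=\partial X_x+x$ depends neither on the history nor on the leaf $x$. Define
\[
p(z)=\partial X_z+r\in\zz_2^{V(G)} .
\]
Then $p(x)=x$ for every leaf.

Let $z$ be hidden. It has two distinct children $z_1,z_2$; for the root this follows from Lemma~\ref{lem:link}(2). In a test for $(z_1,z_2)$, let both children choose the parent $z$. The undirected paths from $z$ to $x$, $y$ and $o$ in the spanning tree are edge-disjoint. By Lemma~\ref{lem:letters}, no letter occurs on two edges of this tree. So the sets $X_z+X_x$, $X_z+X_y$ and $X_z+X_o$ are pairwise disjoint, which gives
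\[
X_z+X_x=(X_x+X_y)\cap(X_x+X_o).
\]
Take a history of $G$ with the same pattern, and let $m$ be the median of $x,y,o$ in its spanning tree. This is a hidden vertex. By (P1), the right side is the set of letters on the path between $x$ and $m$. Applying $\partial$ gives $p(z)+x=x+m$, so $p(z)=m$.

Finally, each increment $\gamma$ on $z\to z'$ satisfies $\partial\gamma=p(z)+p(z')$. Since $\gamma$ is zero or a letter, the stated property follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
By (P3), every letter occurs as an increment on $H$. So every edge of $G$ is the image under $p$ of an edge of $H$, and $p$ is surjective. If the edge of $G$ enters $v$, then each edge of $H$ mapping to it enters $\psi(v)$.

Put $\phi(v)=p(\psi(v))$. Then $\phi(v)$ is an endpoint of every edge of $G$ that enters $v$. In particular, $\phi(v)=v$ when $v$ is a reticulation. Form $G'$ from $G$ by directing the edges that enter $v$ toward $\phi(v)$, for each non-root $v$. Every edge of $H$ between different fibers of $p$ maps to an edge of $G'$ with the same direction.

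Let $\rho'$ be the image of the root of $H$. Call the first vertex of a fiber its \emph{entry}. If $w\neq\rho'$, the entry of $p^{-1}(w)$ has a parent in another fiber. It therefore equals $\psi(v)$ for some $v$ with $\phi(v)=w$. There are $|V(G)|-1$ such vertices $w$, and there are $|V(G)|-1$ non-root vertices $v$. Hence $\phi$ is a bijection onto $V(G)\setminus\{\rho'\}$, and every $\psi(v)$ is an entry. Consequently, \emph{every edge of $H$ between different fibers ends at an entry}.

Ordering the vertices of $G'$ by their entries now shows that $G'$ is acyclic. Since $\phi$ is a bijection, the edges entering $\phi(v)$ in $G'$ are exactly those entering $v$ in $G$. So $\rho'$ is the only source of $G'$, and $G'$ has the same directed reticulation edges as $G$. The fiber of a leaf consists of that leaf, and every other fiber has an outgoing edge. Thus the sinks of $G'$ are the leaves. This shows that $G'$ is a network and a rerooting of $G$.

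It remains to obtain $G'$ as a minor. Use deletions in $H$ to keep one incoming edge at each vertex that is not an entry, and one preimage of each edge of $G'$. A vertex that is not an entry has all its parents in its own fiber. So the selected edges inside a fiber form a tree directed away from the entry. It follows that every entry, and every selected edge between fibers, lies on a selected path to a leaf. None of them is lost when childless vertices are removed. The remaining vertices that are not entries are hidden and have one parent. Removing them by tree contractions leaves $G'$.
\end{proof}

\section{Equality and containment of models}\label{sec:main}

We now combine the two previous sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:sul}, Proposition~\ref{prop:root} and Lemma~\ref{lem:reroot}, passing to a core or a rerooting preserves both $\calm$ and $\calm^\circ$.

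(a) If a rerooting of $G_0$ is a minor of $H$, then Proposition~\ref{prop:minor} gives $\calm_G\subseteq\calm_H$ for every equivariant model. Conversely, suppose that the containment holds for $\zz_2^N$ with $N\geq3|E(G_0)|$. Then $P_{G_0}\in\calm_H$, and Theorem~\ref{thm:witness} applies.

(b) If $H_0$ is a rerooting of $G_0$, then $G$ and $H$ are connected by the two contractions and their inverses, by Lemma~\ref{lem:reroot}. Networks connected in this way have the same sets $\calm^\circ$ and $\calm$ for every equivariant model. Also, $\calm^\circ_G=\calm^\circ_H$ implies $\calm_G=\calm_H$ by taking closures.

Finally, suppose that $\calm_G=\calm_H$ for $\zz_2^N$, with $N$ as in the statement. By Theorem~\ref{thm:witness}, each of $G_0$ and $H_0$ has a rerooting of the other as a minor. So they have the same number of edges. Every minor operation lowers this number, so $H_0$ is itself a rerooting of $G_0$.
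\end{proof}

In particular, the core of a network is unique up to rerooting.

\begin{rmk}
Although $P_{G_0}$ uses matrices with zero entries, failure of containment is not confined to such parameters. The set $\calm_H$ is closed. So if the minor condition in (a) fails, a nonempty open set of positive parameters on $G$ gives distributions outside $\calm_H$.
\end{rmk}

Theorem~\ref{thm:sul} holds for each fixed root distribution. In that generality it has an exact converse.

\begin{cor}\label{cor:converse}
The following are equivalent for two networks $G$ and $H$.
\begin{enumerate}
\item They have the same set of leaf distributions for every set $TM$ satisfying the hypotheses of Theorem~\ref{thm:sul} and every fixed root distribution.
\item Stack contractions turn them into isomorphic reduced networks.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:sul} shows that (2) implies (1). It also lets us assume, for the converse, that $G$ and $H$ are reduced. Attach two new leaves to each root, giving $\widehat G$ and $\widehat H$. These are cores by Lemma~\ref{lem:link}(2).

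In the model on $\zz_2^N$, the leaf states of $\widehat G$ can be generated as follows. Run $G$ from the root state $0$, draw two independent increments for the new leaves, and add one independent uniform element to all leaves. So (1), applied to the point mass at $0$, gives $\calm_{\widehat G}=\calm_{\widehat H}$ for every $N$. By Theorem~\ref{thm:main}, $\widehat H$ is a rerooting of $\widehat G$. The isomorphism fixes the new leaves, so it maps root to root. By Lemma~\ref{lem:reroot} it preserves all directions.
\end{proof}

Sullivant suggests excluding stacked reticulations when modeling with displayed trees. For binary networks with an outgroup, this removes every equality that is independent of the substitution model. Here \emph{binary} means that the root has degree two, the leaves have degree one, and all other vertices have degree three. An \emph{outgroup} is a leaf that is a child of the root.

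\begin{cor}
Let $G$ and $H$ be binary networks with the same outgroup, in which no edge joins two reticulations. If $\calm_G=\calm_H$ for every equivariant model, then $G$ and $H$ are isomorphic.
\end{cor}

\begin{proof}
Contract the edge leaving each reticulation. The head of this edge has no other parent, so no parallel edges arise and the result is reduced. Next apply the root contraction in which $W$ consists of the root and $t$ is the outgroup. By Lemma~\ref{lem:link}(1), the other two children of the new root have disjoint paths to leaves. So the result is a core, by Lemma~\ref{lem:link}(2).

By Theorem~\ref{thm:main}, the two cores are rerootings of each other. In each, the root is the only neighbor of the outgroup. So they are isomorphic by Lemma~\ref{lem:reroot}. The binary network is recovered from its core by restoring the old root and splitting each vertex with two parents into a reticulation and its child.
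\end{proof}

Since $N$ in part (a) does not depend on $H$, one model tests a given network against all others. The next example uses this criterion to examine a proposed containment.

\begin{ex}
The left and right networks of \cite[Example 4.7]{Sul} have cores with root $4$. Both cores contain the edges
\[
4\to\alpha,\quad 4\to6,\quad 6\to\delta,\quad 2\to\alpha,\quad 2\to\beta .
\]
Their remaining edges are, respectively,
\[
4\to3,\ \ 6\to3,\ \ 3\to2,\ \ 3\to\gamma
\qquad\text{and}\qquad
4\to2,\ \ 6\to5,\ \ 5\to2,\ \ 5\to\gamma .
\]
Each core has nine edges. They are not rerootings of each other, because the neighbor of $\gamma$ is a reticulation only in the first. So for $\zz_2^{27}$, neither model contains the other.

The containment proposed in that example therefore does not hold for all equivariant models. The argument there puts an identity matrix on a reticulation edge. This does not merge the two ends of the edge, since the head can still choose its other parent.
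\end{ex}

\section{Dependence on the number of states}\label{sec:states}

The state space in Theorem~\ref{thm:witness} grows with the core. In this section we show that no fixed state space can take its place, even for three leaves.

For $m\geq2$, let $F_m$ have leaves $o,x,y$ and a path $v_1\to\dots\to v_m$ of hidden vertices. Add the edges $v_1\to o$ and $v_m\to x$, and the edges $v_i\to y$ for all $i$. By Lemma~\ref{lem:link}(2), $F_m$ is a core, and it has $2m+1$ edges.

\begin{prop}\label{prop:fan}
For every equivariant model on $k$ states, $\calm_{F_m}=\calm_{F_{m-1}}$ whenever $m\geq k^3+2$.
\end{prop}

\begin{proof}
For any $i\geq2$, deleting $v_i\to y$ and applying a stack contraction at $v_i$ turns $F_m$ into $F_{m-1}$. This gives one containment.

A distribution in $\calm_{F_m}$ has the form $\sum_i\pi^y_{v_i}P_i$, where $P_i$ is the distribution obtained when $y$ picks $v_i$. The $P_i$ do not depend on $\pi^y$, and they lie in a simplex of dimension $k^3-1$. By Carath\'eodory's theorem, the same distribution is obtained with at most $k^3$ nonzero weights. Then $\pi^y_{v_i}=0$ for some $i\geq2$, so the distribution lies in $\calm_{F_{m-1}}$.
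\end{proof}

So an equivariant model that separates all cores with at most $e$ edges, up to rerooting, needs $\Omega(e^{1/3})$ states, while $8^e$ states suffice. We do not know whether polynomially many states are enough. We also do not know whether the general Markov model on sufficiently many states separates all cores of a given size.

\end{document}
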